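\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\setlist[enumerate]{label={\rm(\roman*)}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}\mid{#2}\big\}}
\newcommand{\GG}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathscr F}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bdry}{bdry}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
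\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Which Nonlinear Observations Are\\
Firmly Nonexpansive up to Relabeling?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract.}
The variational inequality model of Combettes and Woodstock accepts a
nonlinear equation $Qy=q$ once it has been rewritten in terms of a firmly
nonexpansive operator. In their examples, this is done by relabeling the
output of $Q$. We determine when such a relabeling exists. In a separable
Hilbert space, the answer is given by a duality formula. Our main result
is geometric: a Lipschitzian retraction of the plane onto a convex body
can be relabeled into a firmly nonexpansive operator if and only if its
fibers are convex and contain no line. This fails in every higher
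dimension. Moreover, the relabeled operator can be chosen to be a
proximity operator if and only if there is no point around which the
retraction shifts phases in one direction only. It follows that firmly
nonexpansive observation models are strictly more expressive than proximal
ones, even after arbitrary post-processing.

\section{Introduction}
\label{sec:1}

Acquisition devices clip, threshold, or compress the signals they measure.
If a device is described by an operator $Q$ on a real Hilbert space $\GG$,
then a reading $q$ tells us only that the input lies in the \emph{fiber}
$Q^{-1}(\{q\})$. The information delivered by the device therefore depends
on its fibers, and not on the labels attached to them.

Combettes and Woodstock \cite{CW21,CW22} have built a recovery framework
on equations $F_k(L_kx)=p_k$, where $L_k$ is linear and $F_k$ is firmly
nonexpansive. The composition $F_k\circ L_k$ is called a Wiener system.
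When these equations have no common solution in a closed convex set $C$,
they are relaxed in \cite{CW22} to the problem
\begin{equation}
\label{e:vi}
\text{find $x\in C$ such that}\quad(\forall y\in C)\quad
\sum_{k\in I}\omega_k\scal{L_k(y-x)}{F_k(L_kx)-p_k}\geq0,
\end{equation}
where $I$ is finite and the weights $\omega_k$ are strictly positive.
This is a convex minimization problem if the operators $F_k$ are
proximity operators \cite[Section~4]{CW22}.

Other devices enter the framework through \emph{proxification}, which
replaces $Qy=q$ by an equivalent equation $Fy=p$ with $F$ firmly
nonexpansive. For this, the fiber $Q^{-1}(\{q\})$ must be closed and
convex \cite[Proposition~3.10]{CW22}. The converse holds trivially, with
$F=\Id-\proj_{Q^{-1}(\{q\})}$ and $p=0$, but it relies on the very
projection that the framework is designed to avoid. The examples of
\cite[Section~3.4]{CW22} achieve much more. In each of them, $F=S\circ Q$
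and $p=Sq$ for a single map $S$, so that $F$ is evaluated by running the
device and post-processing its output. We give this property a name.

\begin{definition}
Let $Q$ be an operator from $\GG$ to some set. A \emph{relabeling} of $Q$
is an injective map $S\colon\ran Q\to\GG$. We call $Q$ \emph{uniformly
proxifiable} if $S\circ Q$ is firmly nonexpansive for some relabeling $S$,
and \emph{variationally proxifiable} if $S\circ Q$ is a proximity operator
for some relabeling $S$.
\end{definition}

\begin{problem}
\label{prob:1}
Which operators are uniformly proxifiable? When is convexity of the fibers
sufficient? Is every uniformly proxifiable operator variationally
proxifiable?
\end{problem}

The last question asks whether the passage from minimization to
variational inequalities enlarges the class of devices that can be
modeled. The usual examples of firmly nonexpansive operators which are not
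proximity operators do not settle it, since a bounded linear operator has
the fibers of an orthogonal projection and an injective operator has those
of $\Id$. The following device is a better test.

\begin{example}
\label{ex:1}
Let $\alpha\in\left]0,\pi/2\right[$ and define $Q\colon\CC\to\CC$ by
\begin{equation}
Qy=y\;\;\text{if}\;\;|y|\leq1,\qquad
Q\big(w(1+re^{\ii\alpha})\big)=w\;\;\text{if}\;\;|w|=1\;\;\text{and}\;\;
r\geq0.
\end{equation}
This is an amplitude limiter whose phase lag grows with the overload. Its
nontrivial fibers are half-lines which leave the unit circle at an angle
$\alpha$ from the normal.
\end{example}

We answer the first question of Problem~\ref{prob:1} for arbitrary
operators by duality (Theorem~\ref{t:dual} and Corollary~\ref{c:1}). Our
main results concern \emph{clippers}, that is, Lipschitzian retractions
onto a compact convex set with nonempty interior. In the plane, which is
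the case of complex-valued samples, a clipper is uniformly proxifiable
exactly when its fibers are convex and contain no line
(Theorem~\ref{t:1}). No smoothness, symmetry, or closeness to a projection
is required. The same statement is false for thresholders in the plane
(Example~\ref{ex:wheel}) and for clippers in $\RR^3$
(Example~\ref{ex:cube}). Theorem~\ref{t:2} identifies the only further
obstruction to variational proxifiability. In particular, the limiter of
Example~\ref{ex:1} is uniformly proxifiable, whereas every proximity
operator obtained by post-processing its output is constant.

As far as we know, the literature on proxification consists of the
necessary condition and the constructions of \cite{CW21,CW22}. The
characterizations of proximity operators in \cite{Grib20,More65} concern a
given operator and allow no relabeling. Partitions generated by
subgradients of convex functions are studied in property elicitation
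\cite{Fron21}, without a Lipschitz condition. The classical result nearest
to Theorem~\ref{t:1} is due to Lewandowski \cite{Lewa58}: a plane domain
whose complement is a union of noncrossing half-lines is mapped onto a
convex domain by a conformal map whose derivative has positive real part.
Conformal maps do not suffice here. Indeed, if a clipper onto a disk $D$
has a two-dimensional fiber, then $S(D)$ must have a corner, and a
conformal $S$ is not Lipschitzian. Our proof follows instead the strategy
used in \cite{Conn03} to find expansive motions of linkages, namely
duality followed by a planar maximum principle. It uses the
``clam-shell'' displacements from the theory of webs under tension
\cite{Bouc19,Milt17}. In those works the forces are given, whereas here
only their lines of action are, and their magnitudes must be found.

Section~\ref{sec:2} collects notation and known results.
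Section~\ref{sec:3} treats general operators and Section~\ref{sec:4}
treats planar clippers. Section~\ref{sec:5} contains the examples and an
application to \eqref{e:vi}.

\section{Notation and preliminary results}
\label{sec:2}

\subsection{Notation}

Throughout, $\GG$ is a separable real Hilbert space; see \cite{Livre} for
background. The normal cone operator of a convex set $K$ is $N_K$, and
$\xi^-=\max\{-\xi,0\}$. The word ``increasing'' is used in the wide sense.
For $d\in\GG$, the set $B_d=\menge{v\in\GG}{\|v\|^2\leq\scal{d}{v}}$ is
the closed ball with center $d/2$ and radius $\|d\|/2$. Hence
\begin{equation}
\label{e:supp}
(\forall u\in\GG)\quad
\max_{v\in B_d}\scal{u}{v}=\frac{\|u\|\,\|d\|+\scal{u}{d}}{2}.
\end{equation}
An operator $F$ is \emph{firmly nonexpansive} if $Fa-Fb\in B_{a-b}$ for
all $a$ and $b$. We denote by $\FF(Q)$ the set of firmly nonexpansive
operators $F\colon\GG\to\GG$ which are constant on each fiber of $Q$.
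Thus, $Q$ is uniformly proxifiable if and only if some $F\in\FF(Q)$ has
the same fibers as $Q$.

The proximity operators $\prox_f=(\Id+\partial f)^{-1}$, with $f$ proper,
lower semicontinuous, and convex, are exactly the nonexpansive gradients
of convex functions \cite{More65}. Let $L\neq0$ be a bounded linear
operator from $\GG$ to a real Hilbert space, let $F$ be firmly
nonexpansive on that space, and set $T=\|L\|^{-2}L^*\circ F\circ L$. Then
\begin{equation}
\label{e:T}
(\forall a,b\in\GG)\quad
\scal{a-b}{Ta-Tb}\geq\|L\|^{-2}\|F(La)-F(Lb)\|^2\geq\|Ta-Tb\|^2.
\end{equation}
So $T$ is firmly nonexpansive, it has the same fibers as $F\circ L$, and
it is a proximity operator if $F$ is.

\subsection{Extension results}

\begin{lemma}
\label{l:ext}
Let $\varnothing\neq E\subset\GG$, let $S\colon E\to\GG$, and let
$\mu\in[0,1/4]$.
\begin{enumerate}
\item
\label{l:exti}
Suppose that
\begin{equation}
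\label{e:A}
\scal{a-b}{Sa-Sb}\geq\mu\|a-b\|^2+\|Sa-Sb\|^2
\end{equation}
for all $a,b\in E$. Then $S$ has an extension which satisfies \eqref{e:A}
on $\GG$.
\item
\label{l:extii}
Suppose that $\mu>0$ and that $\phi\colon E\to\RR$ satisfies
\begin{equation}
\label{e:B}
\phi(a)-\phi(b)-\scal{a-b}{Sb}\geq\mu\|a-b\|^2+\|Sa-Sb\|^2
\end{equation}
for all $a,b\in E$. Then $\phi$ extends to a strongly convex function on
$\GG$ whose gradient is Lipschitzian and coincides with $S$ on $E$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:exti}: Condition \eqref{e:A} says that $\Id-2S$ is
$\sqrt{1-4\mu}$-Lipschitzian. The Kirszbraun--Valentine theorem
\cite{Vale45} extends it to $\GG$ with the same constant.

\ref{l:extii}: Set $f=\phi-\mu\|\cdot\|^2/2$ and $R=S-\mu\Id$. Then
\[
f(a)-f(b)-\scal{a-b}{Rb}\geq\mu^2\|a-b\|^2+\|Sa-Sb\|^2
\geq\tfrac12\|Ra-Rb\|^2.
\]
By \cite[Theorem~2.4]{Azag18}, the inequality between the outer terms
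implies that $f$ has a convex extension whose gradient is nonexpansive and
equals $R$ on $E$. It remains to add $\mu\|\cdot\|^2/2$.
\end{proof}

\begin{lemma}[Debrunner--Flor \cite{Debr64}]
\label{l:DF}
Let $D\subset\RR^N$ be compact and convex, let
$\varnothing\neq E\subset D$, and let $A\colon E\to\RR^N$ be monotone.
Then there exists $z\in D$ such that $(\forall w\in E)$
$\scal{w-z}{Aw}\geq0$.
\end{lemma}

\section{Uniform proxification of general operators}
\label{sec:3}

\subsection{A duality formula}

Let $x,y\in\GG$ satisfy $Qx\neq Qy$. A \emph{flow} for $(x,y)$ is a finite
family $(a_k,b_k,u_k)_k$ in $\GG^3$ such that
\begin{equation}
\label{e:flow}
(\forall q\in\ran Q)\quad\sum_{Qa_k=q}u_k-\sum_{Qb_k=q}u_k=
\begin{cases}
x-y,&\text{if}\;\;q=Qx;\\
y-x,&\text{if}\;\;q=Qy;\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
Equivalently,
$\sum_k\scal{u_k}{S(Qa_k)-S(Qb_k)}=\scal{x-y}{S(Qx)-S(Qy)}$ for every map
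$S\colon\ran Q\to\GG$. Taking the infimum over all flows, we define
\begin{equation}
\delta(x,y)=\inf\sum_k\frac{\|u_k\|\,\|a_k-b_k\|+\scal{u_k}{a_k-b_k}}{2}
\in\big[0,\|x-y\|^2\big].
\end{equation}
The next formula is of Kantorovich--Rubinstein type.

\begin{theorem}
\label{t:dual}
Suppose that $Qx\neq Qy$. Then
$\delta(x,y)=\max_{F\in\FF(Q)}\scal{x-y}{Fx-Fy}$.
\end{theorem}
\begin{proof}
Set $\delta=\delta(x,y)$. By \eqref{e:supp},
$\scal{x-y}{Fx-Fy}\leq\delta$ for every $F\in\FF(Q)$.

Now let $E\subset\GG$ be a finite set containing $x$ and $y$. The families
$(S(Qa)-S(Qb))_{a,b\in E}$, with $S$ arbitrary, form a closed vector
subspace $V$ of $\GG^{E\times E}$. We claim that its half-space
$W=\menge{v\in V}{\scal{x-y}{v_{x,y}}\geq\delta}$ meets the weakly compact
convex set $B=\prod_{a,b\in E}B_{a-b}$. Otherwise, some
$u\in\GG^{E\times E}$ satisfies
$0\leq\max\scal{u}{B}<\inf\scal{u}{W}$. Since $\scal{u}{\cdot}$ is bounded
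below on $W$, there exists $\lambda\geq0$ such that
$\scal{u}{v}=\lambda\scal{x-y}{v_{x,y}}$ on $V$. Then
$\inf\scal{u}{W}=\lambda\delta$, so $\lambda>0$ and we may assume that
$\lambda=1$. Thus $(a,b,u_{a,b})_{a,b\in E}$ is a flow, and
\eqref{e:supp} shows that its cost is less than $\delta$. This
contradiction proves the claim.

Equip $X=\prod_{a\in\GG}B_{a-y}$ with the product of the weak topologies,
for which it is compact. Let $X_E$ be the closed set of those $F\in X$
such that $\scal{x-y}{Fx-Fy}\geq\delta$ and $F|_E$ is firmly nonexpansive
and constant on the fibers of $Q|_E$. It is nonempty: take $v\in W\cap B$,
and set $Fa=v_{a,y}$ on $E$ and $Fa=0$ elsewhere. The sets $X_E$ decrease
as $E$ grows, so they have a common point. This point lies in $\FF(Q)$ and
achieves $\delta$.
\end{proof}

In particular, nothing is gained by letting the post-processing depend on
the reading, or by using several Wiener systems.

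\begin{corollary}
\label{c:1}
The following are equivalent.
\begin{enumerate}
\item
\label{c:1i}
$Q$ is uniformly proxifiable.
\item
\label{c:1ii}
Each fiber of $Q$ is a fiber of some operator in $\FF(Q)$.
\item
\label{c:1iii}
There exists a family $(F_k\circ L_k)_{k\in I}$ of Wiener systems, of any
cardinality, such that, for all $x,y\in\GG$,
$Qx=Qy$ $\Leftrightarrow$ $(\forall k\in I)$ $F_k(L_kx)=F_k(L_ky)$.
\item
\label{c:1iv}
$\delta(x,y)>0$ whenever $Qx\neq Qy$.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:1i}$\Rightarrow$\ref{c:1ii}$\Rightarrow$\ref{c:1iii}: Immediate,
with $L_k=\Id$.

\ref{c:1iii}$\Rightarrow$\ref{c:1iv}: Combine \eqref{e:T} and
Theorem~\ref{t:dual}.

\ref{c:1iv}$\Rightarrow$\ref{c:1i}: By Theorem~\ref{t:dual}, the open sets
$\menge{(x,y)}{Fx\neq Fy}$, where $F\in\FF(Q)$ and $F0=0$, cover
$\menge{(x,y)}{Qx\neq Qy}$. By separability, a sequence $(F_n)_{n\geq1}$
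of such operators suffices. Then $F=\sum_n2^{-n}F_n$ lies in $\FF(Q)$ and
$\scal{x-y}{Fx-Fy}\geq\sum_n2^{-n}\|F_nx-F_ny\|^2>0$ whenever $Qx\neq Qy$.
\end{proof}

\subsection{Thresholders}

\begin{example}
\label{ex:line}
Suppose that $\GG=\RR$ and that the fibers of $Q$ are intervals, and let
$E$ be the union of the one-point fibers. Every $F\in\FF(Q)$ satisfies
$0\leq F'\leq1_E$ a.e., and $y\mapsto\int_0^y1_E$ is a proximity operator
in $\FF(Q)$. So uniform and variational proxifiability both mean that
$E\cap[x,y]$ has positive measure whenever $x<y$ and $Qx\neq Qy$. This
construction turns the hard thresholder into the soft thresholder. The
Cantor function fails the test.
\end{example}

\begin{proposition}
\label{p:dead}
Suppose that the fibers of $Q$ are compact convex sets $D_0,\ldots,D_m$
and singletons. Then $Q$ is uniformly proxifiable if and only if there
exist $p_0,\ldots,p_m\in\GG$ such that
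\begin{equation}
\label{e:dead}
(\forall j\neq k)(\forall a\in D_j)(\forall b\in D_k)\quad
\scal{a-b}{p_j-p_k}>0.
\end{equation}
\end{proposition}
\begin{proof}
For necessity, let $p_j$ be the value of $S\circ Q$ on $D_j$. Conversely,
by compactness and scaling, we may assume that the left-hand side of
\eqref{e:dead} exceeds $\|p_j-p_k\|^2$ by a fixed positive margin. For
$\eta>0$ small, the map equal to $p_j+\Id-\proj_{D_j}$ on the
$\eta$-neighborhood of each $D_j$ is then firmly nonexpansive.
Lemma~\ref{l:ext}\ref{l:exti} extends it to some $F\in\FF(Q)$. The convex
set $F^{-1}(\{p_j\})$ meets that neighborhood exactly in $D_j$, so it
equals $D_j$.

Now suppose that $Qx\neq Qy$. If $Fx\neq Fy$, then $\delta(x,y)>0$.
Otherwise, $p=Fx=Fy$ differs from every $p_j$. Hence $F/2$ satisfies the
firm nonexpansiveness inequality between $\{x,y\}$ and $D_j$ with margin
$\|p-p_j\|^2/4$. It therefore remains firmly nonexpansive on
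$\{x,y\}\cup\bigcup_jD_j$ when a small positive multiple of $x-y$ is added
to its value at $x$. Extending again, we get $\delta(x,y)>0$, and
Corollary~\ref{c:1} applies.
\end{proof}

\begin{example}
\label{ex:wheel}
In $\CC=\RR^2$, consider the disjoint sets $D_0=[-1,1]^2$ and
$D_j=\ii^j[2-\ii,2+5\ii]$, $1\leq j\leq4$. Apply \eqref{e:dead} to the
pairs $(\ii^j(2-\ii),\ii^j(1+\ii))$ and
$(\ii^j(2+5\ii),\ii^{j+1}(2-\ii))$. With $p_5=p_1$, we obtain
\[
\sum_{j=1}^4\Big(2\scal{\ii^j(1-2\ii)}{p_j-p_0}
+\scal{\ii^j(1+3\ii)}{p_j-p_{j+1}}\Big)>0.
\]
However, the coefficient of each $p_j$ in this sum is zero. A thresholder
with these five dead zones is therefore not uniformly proxifiable.
\end{example}

\section{Analysis of planar clippers}
\label{sec:4}

We identify $\RR^2$ with $\CC$ and write
$a\wedge b=\scal{\ii a}{b}=\det(a,b)$. In this section, $D\subset\CC$ is
compact and convex with nonempty interior, and $Q\colon\CC\to D$ is a
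$\kappa$-Lipschitzian operator such that $Q|_D=\Id$.

\begin{theorem}
\label{t:1}
The following are equivalent.
\begin{enumerate}
\item
\label{t:1i}
$Q$ is uniformly proxifiable.
\item
\label{t:1ii}
The fibers of $Q$ are convex and contain no line.
\item
\label{t:1iii}
There exist $\mu>0$ and an operator $S\colon\CC\to\CC$ satisfying
\eqref{e:A}, hence bi-Lipschitzian, such that $S\circ Q$ is firmly
nonexpansive.
\end{enumerate}
\end{theorem}

The sign of $(Qy-z)\wedge(y-z)$ gives the direction of the phase shift
between input and output, as seen from a point $z\in\CC$. We call $z$ a
\emph{vortex} of $Q$ if this function of $y$ is not identically zero and
does not change sign.

\begin{theorem}
\label{t:2}
Suppose that the fibers of $Q$ are convex and contain no line. Then the
following are equivalent.
\begin{enumerate}
\item
\label{t:2i}
$Q$ is variationally proxifiable.
\item
\label{t:2ii}
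$Q$ has no vortex.
\item
\label{t:2iii}
There exists a strongly convex function $\phi\colon\CC\to\RR$ with a
Lipschitzian gradient such that $\nabla\phi\circ Q$ is a proximity
operator.
\end{enumerate}
\end{theorem}

The idea is to map $\bdry D$ monotonically onto a convex curve whose
normals are the directions of the fibers. Such a curve is determined by
its speed $\rho$, which we obtain by a separation argument. In
Sections~\ref{sec:41}--\ref{sec:43}, we assume that the fibers of $Q$ are
convex and contain no line.

\subsection{Geometry of the fibers}
\label{sec:41}

Let $x\colon\RR\to\bdry D$ be a counterclockwise parametrization by arc
length, let $\ell$ be its period, and let $t$ be its derivative. Set
$\Gamma(s)=Q^{-1}(\{x(s)\})-x(s)$.

\begin{lemma}
\label{l:geo}
The following hold.
\begin{enumerate}
\item
\label{l:geoi}
$Q(\CC\smallsetminus D)\subset\bdry D$. Each $\Gamma(s)$ is a closed convex
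cone, and $x(s)+\Gamma(s)$ meets $D$ only at $x(s)$.
\item
\label{l:geoii}
There exists an increasing function $\theta\colon\RR\to\RR$, whose jumps
are less than $\pi$, such that $\theta(s+\ell)=\theta(s)+2\pi$ and
$\Gamma(s)=\menge{re^{\ii\vartheta}}
{r\geq0,\;\theta(s-)\leq\vartheta\leq\theta(s+)}$.
\item
\label{l:geoiii}
Set $\gamma=e^{\ii\theta}$. At a point $s$, let $t_1,\gamma_1$ be the left
limits and $t_2,\gamma_2$ the right limits of $t,\gamma$, and set
$c_{jk}=\gamma_k\wedge t_j$. Then
\begin{equation}
\label{e:c}
c_{11}\geq1/\kappa,\qquad c_{22}\geq1/\kappa,\qquad
c_{12}^-c_{21}^-<c_{11}c_{22}.
\end{equation}
Moreover, $c_{12}^-=c_{21}^-=0$ except at finitely many points per period.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:geoi}: We adapt Vlasov's argument for Chebyshev sets \cite{Vlas61}.
Let $y\in\CC$ and $r>0$. By Brouwer's theorem, there exists $w$ such that
$w=y+r(y-Qw)$. Then $y\in[Qw,w]$, so $Qy=Qw$ by convexity of the fibers.
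Hence $Q(y+r(y-Qy))=Qy$. Each fiber is therefore a closed convex cone
whose apex is its only point in $D$. It reduces to its apex if the latter
lies in $\inte D$.

\ref{l:geoii}: By continuity of $Q$, the graph of $\Gamma$ is closed. If
$y_n\to x(s)$ with $y_n\notin D$, then the cluster points of
$(y_n-Qy_n)/\|y_n-Qy_n\|$ lie in $\Gamma(s)$. So $\Gamma(s)\neq\{0\}$.
Assume without loss of generality that $0\in\inte D$, and let $\psi(s)$ be
a continuous, hence strictly increasing, argument of $x(s)$. Let
$\Theta(s)$ be the set of arguments in
$\left]\psi(s)-\pi,\psi(s)+\pi\right[$ of the nonzero vectors of
$\Gamma(s)$. Since $\Gamma(s)$ contains neither $-x(s)$ nor a line,
$\Theta(s)$ is a compact interval of length less than $\pi$, and the graph
of $\Theta$ is closed.

Let $\vartheta\in\Theta(s)$. Along the half-line
$x(s)+\RR_+e^{\ii\vartheta}$, the gauge of $D$ is convex, and it exceeds
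its initial value $1$ after the origin. It is therefore strictly
increasing. So, for $\lambda\geq1$, the half-line meets
$\lambda\,\bdry D$ at one point, whose argument moves continuously from
$\psi(s)$ to the limit $\vartheta$ as $\lambda$ goes from $1$ to
$+\infty$. If $s<s'<s+\ell$ and $\vartheta'\in\Theta(s')$, the two
half-lines are disjoint, so the two arguments never coincide. Hence
$\vartheta\leq\vartheta'$. It follows that $\theta=\min\Theta$ is
increasing and that $\Theta(s)=[\theta(s-),\theta(s+)]$.

\ref{l:geoiii}: Let $r,r'\geq0$. Apply the Lipschitz inequality to
$x(s)+\eta r\gamma_2$ and $x(s+\eta)+\eta r'\gamma(s+\eta)$, divide by
$\eta$, and let $\eta\downarrow0$. This gives
$1\leq\kappa\|t_2+(r'-r)\gamma_2\|$, and hence $|c_{22}|\geq1/\kappa$. By
\ref{l:geoi}, $\gamma\wedge t\geq0$ wherever $t$ exists. So
$c_{22}\geq1/\kappa$ and, likewise, $c_{11}\geq1/\kappa$. The last
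inequality in \eqref{e:c} needs proof only if $c_{12}<0$ and $c_{21}<0$.
In that case $t_1\neq t_2$ and $\gamma_1\neq\gamma_2$. Since both jumps
are counterclockwise turns by less than $\pi$,
\[
c_{11}c_{22}-c_{12}c_{21}=(t_1\wedge t_2)(\gamma_1\wedge\gamma_2)>0.
\]
Finally, $\min\{c_{12},c_{21}\}\geq1/\kappa-\|t_2-t_1\|$, and the jumps of
$t$ over a period are summable.
\end{proof}

Let $G_0$ be the set of points at which $t_1=t_2$ and $\gamma_1=\gamma_2$.
Its complement is countable. For $z\in\CC$, set
\begin{equation}
\tau_z(s)=(x(s)-z)\wedge\gamma(s).
\end{equation}
Note that $(Qy-z)\wedge(y-z)=(Qy-z)\wedge(y-Qy)$. By Lemma~\ref{l:geo},
the values of this function are exactly the combinations, with
nonnegative coefficients, of $\tau_z(s-)$ and $\tau_z(s+)$ for $s\in\RR$.
Consequently,
\begin{equation}
\label{e:vortex}
z\;\text{is a vortex}\quad\Leftrightarrow\quad
\tau_z|_{G_0}\;\text{is not identically zero and does not change sign}.
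\end{equation}

\subsection{A maximum principle}
\label{sec:42}

An $\ell$-periodic map $\Psi$ from a subset of $\RR$ to $\CC$ is called a
\emph{monotone field} if $\scal{x(s)-x(s')}{\Psi(s)-\Psi(s')}\geq0$ for
all $s$ and $s'$ in its domain. The next lemma is the core of the proof.
It says that a nonzero monotone field with no outward component along the
fibers must circulate around $D$.

\begin{lemma}
\label{l:max}
Let $G\subset G_0$ be dense and $\ell$-periodic, and let
$\Psi\colon G\to\CC$ be a monotone field such that
$\scal{\gamma}{\Psi}\leq0$ on $G$. Then either $\Psi=0$, or there exist
$z\in\inte D$ and $\varepsilon\in\{-1,1\}$ such that
\begin{equation}
\label{e:alt}
(\forall s\in G)\quad\varepsilon\scal{t(s)}{\Psi(s)}>0
\quad\text{and}\quad\varepsilon\tau_z(s)\leq0.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{l:DF}, the compact convex set
\[
Z=\menge{z\in D}{(\forall s\in G)\;\scal{x(s)-z}{\Psi(s)}\geq0}
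\]
is nonempty. If $Z=D$, then $\Psi(s)\in N_D(x(s))$, that is,
$\Psi(s)=-\lambda\ii t(s)$ with $\lambda\geq0$. Then
$0\geq\scal{\gamma(s)}{\Psi(s)}\geq\lambda/\kappa$, and hence $\Psi=0$.
We therefore assume that $Z\neq D$, so that the open set
$U=\menge{s\in\RR}{x(s)\notin Z}$ is nonempty. By monotonicity,
$\Psi(s)=0$ implies $x(s)\in Z$. Thus $\Psi$ does not vanish on $G\cap U$.

\emph{Step 1: a sign.} Fix $z\in Z$. For $s\in G\cap U$, the convex set
\[
\Delta(s)=\menge{d\in\CC}{\gamma(s)\wedge d>0\;\text{and}\;
(x(s)-z)\wedge d>0}
\]
is nonempty, because $x(s)-z\notin-\RR_+\gamma(s)$. Suppose that some
$d\in\Delta(s)$ is orthogonal to $\Psi(s)$. Then $\Psi(s)=-\lambda\ii d$
and $\lambda\gamma(s)\wedge d\leq0\leq\lambda(x(s)-z)\wedge d$, which
forces $\Psi(s)=0$. This is impossible, so $\scal{\cdot}{\Psi(s)}$ has a
constant sign $\varepsilon(s)\in\{-1,1\}$ on $\Delta(s)$. If
$\tau_z(s)\neq0$, then $d=\tau_z(s)(\gamma(s)-x(s)+z)$ lies in $\Delta(s)$
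and $\tau_z(s)\scal{d}{\Psi(s)}\leq0$. Therefore
\begin{equation}
\label{e:sign}
(\forall s\in G\cap U)\quad\varepsilon(s)\tau_z(s)\leq0.
\end{equation}

\emph{Step 2: $\varepsilon$ is increasing on each component of $U$.}
Otherwise, there exist $s'<s''$ in $G$ such that $[s',s'']\subset U$,
$\varepsilon(s')=1$, and $\varepsilon(s'')=-1$. Let $\bar s$ be the
infimum of $\menge{s\in G\cap[s',s'']}{\varepsilon(s)=-1}$, and take a
sequence $b_n\to\bar s$ in this set. We claim that there is a sequence
$a_n\to\bar s$ in $G\cap[s',\bar s]$ with $\varepsilon(a_n)=1$ such that,
for $n$ large, $d_n=x(b_n)-x(a_n)$ satisfies
\begin{equation}
\label{e:trans}
\gamma(a_n)\wedge d_n>0\quad\text{and}\quad\gamma(b_n)\wedge d_n>0.
\end{equation}
If $\bar s\in G$, take $a_n=s'$ when $\bar s=s'$, and $a_n<\bar s$
otherwise. Then $d_n/(b_n-a_n)\to t(\bar s)$ and $\gamma$ is continuous at
$\bar s$, which gives \eqref{e:trans}. If $\bar s\notin G$, then
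$s'<\bar s<b_n$. By \eqref{e:c} at $\bar s$, some $r>0$ satisfies
$rc_{11}+c_{21}>0$ and $rc_{12}+c_{22}>0$. Since $G$ is dense, we can
choose $a_n<\bar s$ so that $(\bar s-a_n)/(b_n-\bar s)\to r$. Then
$d_n/(b_n-\bar s)\to rt_1+t_2$, and \eqref{e:trans} follows again.

Set $\sigma_n=(x(a_n)-z)\wedge d_n=(x(b_n)-z)\wedge d_n$. The points
$w\in D$ such that $(x(a_n)-w)\wedge d_n<0$ lie in the cap
$\conv x([a_n,b_n])$. For $n$ large, this cap does not contain $z$, since
it shrinks to $x(\bar s)\notin Z$. Hence $\sigma_n\geq0$. If $\sigma_n>0$,
then $d_n\in\Delta(a_n)\cap\Delta(b_n)$ and
$\scal{d_n}{\Psi(b_n)}<0<\scal{d_n}{\Psi(a_n)}$, which contradicts
monotonicity. If $\sigma_n=0$, then $x(a_n)-z$ and $x(b_n)-z$ are both
positive or both negative multiples of $d_n$. By \eqref{e:trans},
$\tau_z(a_n)\tau_z(b_n)>0$, which contradicts \eqref{e:sign}.

\emph{Step 3: for $s\in G\cap U$, the affine function $z\mapsto\tau_z(s)$
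does not change sign on $Z$.} Otherwise, take $z',z''\in Z$ such that
$\tau_{z'}(s)<0<\tau_{z''}(s)$, and $w\in\left]z',z''\right[$ such that
$\tau_w(s)=0$. Then $x(s)-w$ is a positive multiple of $\gamma(s)$, so
$\scal{x(s)-w}{\Psi(s)}\leq0$. Since $z',z''\in Z$, it follows that
$\Psi(s)$ is orthogonal to both $\gamma(s)$ and $x(s)-z'$. These vectors
are independent, so $\Psi(s)=0$, which is impossible.

\emph{Step 4: conclusion.} Suppose that $U\neq\RR$. Then $U$ has a bounded
component $\left]a,b\right[$, and $x(a),x(b)\in Z$. Set
$z=(x(a)+x(b))/2$. By \eqref{e:c},
\[
\lim_{s\downarrow a}\frac{\tau_{x(a)}(s)}{s-a}\leq-\frac1\kappa
\quad\text{and}\quad
\lim_{s\uparrow b}\frac{\tau_{x(b)}(s)}{b-s}\geq\frac1\kappa.
\]
By Step~3, on $G\cap\left]a,b\right[$ we have $\tau_z<0$ near $a$ and
$\tau_z>0$ near $b$. So \eqref{e:sign} gives $\varepsilon=1$ near $a$ and
$\varepsilon=-1$ near $b$, which contradicts Step~2. Hence $U=\RR$ and
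$Z\subset\inte D$. For any $z\in Z$, the function $\varepsilon$ is
increasing and periodic, and therefore constant. Since
$t(s)\in\Delta(s)$, we obtain \eqref{e:alt}.
\end{proof}

\subsection{Construction of the boundary speed}
\label{sec:43}

For $0<b-a\leq\ell/2$, define $\ell$-periodic clam-shell fields by
\begin{equation}
h^0_{a,b}(s)=-\ii\big(x(s)-x(a)\big)\quad\text{and}\quad
h^1_{a,b}(s)=-\ii\big(x(b)-x(s)\big)\qquad\text{if}\;\;s\in[a,b],
\end{equation}
and by $0$ on $\left]b,a+\ell\right[$. Let $h^{1/2}_{a,b}$ be their
average. These fields are monotone. Indeed, let $\lambda\in\{0,1\}$ and
consider $\scal{x(s)-x(s')}{h^\lambda_{a,b}(s)-h^\lambda_{a,b}(s')}$. It
vanishes if $s$ and $s'$ lie in the same one of the two intervals. If
$a\leq s\leq b<s'<a+\ell$, it is twice the signed area of the
counterclockwise triangle $(x(a),x(s),x(s'))$ for $\lambda=0$, or
$(x(s),x(b),x(s'))$ for $\lambda=1$. Direct integration yields, for
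$\lambda\in\{0,1/2,1\}$,
\begin{equation}
\label{e:flux}
\int_0^\ell\scal{-\ii t}{h^\lambda_{a,b}}=\frac{\|x(b)-x(a)\|^2}{2}
\qquad\text{and}\qquad\int_0^\ell\scal{t}{h^{1/2}_{a,b}}=0.
\end{equation}
A \emph{weight} is a bounded, measurable, $\ell$-periodic function
$\rho\colon\RR\to\left]0,+\infty\right[$. For every bounded measurable
$\ell$-periodic function $\rho$, set
\begin{equation}
H^\lambda_{a,b}(\rho)=\int_0^\ell\rho\scal{\gamma}{h^\lambda_{a,b}}.
\end{equation}
We first deal with short arcs.

\begin{lemma}
\label{l:loc}
There exist a weight $\rho_0$ and $\beta_0>0$ such that
$H^\lambda_{a,b}(\rho_0)\geq\beta_0(b-a)^2$ for every
$\lambda\in\{0,1/2,1\}$, whenever $0<b-a\leq\beta_0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:geo}\ref{l:geoiii}, there exists a piecewise affine weight
$\rho_0$ whose left and right limits $\rho_1,\rho_2>0$ satisfy, at every
point,
\begin{equation}
\label{e:ratio}
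\rho_2(c_{12}^-)^2<\rho_1c_{11}c_{22}\quad\text{and}\quad
\rho_1(c_{21}^-)^2<\rho_2c_{11}c_{22}.
\end{equation}
Indeed, this constrains $\rho_2/\rho_1$ at only finitely many points per
period, where it can be achieved by \eqref{e:c}. Suppose that the
conclusion fails. Then there exist $\lambda\in\{0,1\}$ and intervals
$[a_n,b_n]$ converging to a point $\bar s$ such that
$\limsup H^\lambda_{a_n,b_n}(\rho_0)/(b_n-a_n)^2\leq0$. We may assume that
the fractions of $[a_n,b_n]$ lying to the left and to the right of
$\bar s$ converge to $u$ and $v=1-u$. Then
\[
\frac{H^\lambda_{a_n,b_n}(\rho_0)}{(b_n-a_n)^2}\to
\frac{\rho_1c_{11}u^2+\rho_2c_{22}v^2}{2}+
\begin{cases}
\rho_2c_{12}uv,&\text{if}\;\;\lambda=0;\\
\rho_1c_{21}uv,&\text{if}\;\;\lambda=1.
\end{cases}
\]
By \eqref{e:ratio}, this limit is strictly positive, a contradiction.
\end{proof}

\begin{proposition}
\label{p:rho}
Consider one of the following settings.
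\begin{enumerate}[label={\rm(\Alph*)}]
\item
\label{A}
$\Lambda=\{1/2\}$ and $\mathcal E$ is the space of constant fields.
\item
\label{B}
$\Lambda=\{0,1\}$,
$\mathcal E=\menge{e+\omega\ii x(\cdot)}{e\in\CC,\;\omega\in\RR}$, and
$\tau_z$ takes both signs on $G_0$ for every $z\in\inte D$.
\end{enumerate}
Then there exist a weight $\rho$ and $\beta>0$ such that
$\int_0^\ell\rho\scal{\gamma}{E}=0$ for every $E\in\mathcal E$, and
$H^\lambda_{a,b}(\rho)\geq\beta(b-a)^2$ whenever $\lambda\in\Lambda$ and
$0<b-a\leq\ell/2$.
\end{proposition}
\begin{proof}
Take $\rho_0$ and $\beta_0$ from Lemma~\ref{l:loc}. Introduce the compact
set
\[
\Omega=\menge{(a,b,\lambda)}
{0\leq a\leq\ell,\;0\leq b-a\leq\ell/2,\;\lambda\in\Lambda}.
\]
Let $\Omega_0$ be its part where $a=b$, and set
$\Omega_1=\Omega\smallsetminus\Omega_0$. On $\Omega_1$, set
$M(a,b,\lambda)=\max\{H^\lambda_{a,b}(\rho_0),\beta_0(b-a)^2\}$. Let
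$\mathcal C$ be the space of continuous $\ell$-periodic real functions.
For $g\in\mathcal C$, define
\[
\widehat g(a,b,\lambda)=\frac{H^\lambda_{a,b}(g\rho_0)}{M(a,b,\lambda)}
\;\;\text{on}\;\;\Omega_1,\qquad
\widehat g(a,a,\lambda)=g(a)\;\;\text{on}\;\;\Omega_0.
\]
For $b-a$ small, $M(a,b,\lambda)=H^\lambda_{a,b}(\rho_0)$ and therefore
$|\widehat g(a,b,\lambda)-g(a)|\leq
\beta_0^{-1}\|\rho_0\|_\infty\max_{[a,b]}|g-g(a)|$. So $\widehat g$ is
continuous on $\Omega$. Set
\[
\mathcal C_0=\Big\{g\in\mathcal C\;\Big|\;(\forall E\in\mathcal E)\;
\int_0^\ell g\rho_0\scal{\gamma}{E}=0\Big\}.
\]
If $\widehat g>0$ on $\Omega$ for some $g\in\mathcal C_0$, then $g>0$, and
$\rho=g\rho_0$ and $\beta=\beta_0\min\widehat g$ have the required
properties.

Suppose that there is no such $g$. Then the subspace
$\menge{\widehat g}{g\in\mathcal C_0}$ misses the open cone of strictly
positive continuous functions on $\Omega$. By the Hahn--Banach and Riesz
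theorems, there exists a probability measure $\nu$ on $\Omega$ such that
$g\mapsto\int\widehat g\,d\nu$ vanishes on $\mathcal C_0$. Since
$\mathcal E$ is finite-dimensional, there exists $E\in\mathcal E$ such
that $\int\widehat g\,d\nu+\int_0^\ell g\rho_0\scal{\gamma}{E}=0$ for
every $g\in\mathcal C$. Now
$\int_0^\ell\|h^\lambda_{a,b}\|\leq(b-a)^2\leq M(a,b,\lambda)/\beta_0$.
So, by Fubini's theorem,
\[
\Psi(s)=E(s)+\int_{\Omega_1}\frac{h^\lambda_{a,b}(s)}{M(a,b,\lambda)}\,
d\nu(a,b,\lambda)
\]
is defined for almost every $s$, is integrable over a period, and
satisfies
\begin{equation}
\label{e:id}
(\forall g\in\mathcal C)\quad
\int_0^\ell g\rho_0\scal{\gamma}{\Psi}=-\int_{\Omega_0}g(a)\,d\nu.
\end{equation}
Hence $\scal{\gamma}{\Psi}\leq0$ on a periodic set $G\subset G_0$ of full
measure. Moreover, $\Psi$ is a monotone field, since $E$ and the fields
$h^\lambda_{a,b}$ are.

Alternative \eqref{e:alt} cannot hold. In setting \ref{A}, this is because
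$\int_0^\ell\scal{t}{\Psi}=0$ by \eqref{e:flux}. In setting \ref{B},
$\tau_z$ is continuous at the points of $G_0$, so it takes both signs on
$G$. Lemma~\ref{l:max} therefore gives $\Psi=0$ on $G$. Then \eqref{e:id}
with $g=1$ gives $\nu(\Omega_0)=0$. Since
$\int_0^\ell\scal{-\ii t}{E}=0$, \eqref{e:flux} also gives
\[
0=\int_0^\ell\scal{-\ii t}{\Psi}
=\int_{\Omega_1}\frac{\|x(b)-x(a)\|^2}{2M(a,b,\lambda)}\,d\nu.
\]
The integrand is strictly positive, so $\nu(\Omega_1)=0$. This contradicts
$\nu(\Omega)=1$.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{t:1}]
\ref{t:1iii}$\Rightarrow$\ref{t:1i}: $S$ is injective.

\ref{t:1i}$\Rightarrow$\ref{t:1ii}: Let $F$ be firmly nonexpansive with
the same fibers as $Q$. These are convex \cite[Proposition~3.10]{CW22}.
Suppose that one of them contains a line $a+\RR e$. For every $y$ and
every $r\in\RR$, $\scal{y-a-re}{Fy-Fa}\geq0$. So $\scal{e}{F(\cdot)}$ is
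constant, and firm nonexpansiveness gives $F(y+re)=Fy$. This contradicts
the injectivity of $F$ on $D$.

\ref{t:1ii}$\Rightarrow$\ref{t:1iii}: Take $\rho$ from
Proposition~\ref{p:rho}\ref{A} and set
\begin{equation}
\label{e:p}
p(s)=\int_0^s\ii\rho\gamma,\qquad S(x(s))=p(s),\qquad K=\conv p(\RR).
\end{equation}
Since $\int_0^\ell\rho\gamma=0$, $p$ is periodic and $S$ is well defined
on $\bdry D$. Any two points of $\bdry D$ can be written as $x(a)$ and
$x(b)$ with $0<b-a\leq\ell/2$. Then
\[
\scal{x(b)-x(a)}{p(b)-p(a)}=2H^{1/2}_{a,b}(\rho)\geq2\beta(b-a)^2,
\]
while $\|x(b)-x(a)\|\leq b-a$ and
$\|p(b)-p(a)\|\leq\|\rho\|_\infty(b-a)$. After multiplying $\rho$ by a
small positive constant, we obtain \eqref{e:A} on $\bdry D$ for some
$\mu\in\left]0,1/4\right]$. Extend $S$ to $\CC$ by
Lemma~\ref{l:ext}\ref{l:exti}. Being continuous and injective, $S$ is
open. So the boundary of the compact set $S(D)$ lies in $p(\RR)$, and
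therefore $S(D)\subset K$.

Let $s\in\RR$ and $\vartheta\in[\theta(s-),\theta(s+)]$. On
$\left]s,s+\ell\right[$, the derivative of $\scal{e^{\ii\vartheta}}{p}$ is
$-\rho\sin(\theta-\vartheta)$, where $\theta-\vartheta$ is increasing with
values in $[0,2\pi]$. So this periodic function first decreases and then
increases, and it is maximal at $s$. Thus $\Gamma(s)\subset N_K(p(s))$.
With $F=S\circ Q$, we have shown that
\begin{equation}
\label{e:normal}
(\forall y\in\CC)\quad Fy\in K\quad\text{and}\quad y-Qy\in N_K(Fy).
\end{equation}
The monotonicity of $N_K$ and \eqref{e:A} now give, for all $y,y'\in\CC$,
\begin{equation}
\label{e:final}
\scal{y-y'}{Fy-Fy'}\geq\scal{Qy-Qy'}{Fy-Fy'}\geq\|Fy-Fy'\|^2,
\end{equation}
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:2}]
\ref{t:2iii}$\Rightarrow$\ref{t:2i}: $\nabla\phi$ is injective.

\ref{t:2i}$\Rightarrow$\ref{t:2ii}: Let $F\in\FF(Q)$ be any proximity
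operator and set $p=F\circ x$, which is Lipschitzian. For every $r\geq0$,
$\scal{x(s)+r\gamma(s)-x(s')}{p(s)-p(s')}\geq0$. Letting $r\to+\infty$, we
see that $\scal{\gamma(s)}{p(\cdot)}$ is maximal at $s$. So
$p'=\ii\rho\gamma$ a.e.\ for some real function $\rho$, and $\rho\geq0$
because $\rho\,\gamma\wedge t=\scal{t}{p'}\geq0$. Since $F$ is a gradient,
integration by parts gives
\begin{equation}
\label{e:torque}
(\forall z\in\CC)\quad0=\int_0^\ell\scal{t}{p}
=-\int_0^\ell\scal{x-z}{p'}=\int_0^\ell\rho\,\tau_z.
\end{equation}
If $z$ is a vortex then, by \eqref{e:vortex}, $\tau_z$ has a constant sign
a.e.\ and it does not vanish on some open interval. On that interval
$\rho=0$ a.e., so $p$ is constant. Hence $F$ does not have the same fibers
as $Q$.

\ref{t:2ii}$\Rightarrow$\ref{t:2iii}: We first construct $\phi$ and $S$ on
$\bdry D$ such that \eqref{e:B} holds and such that, with $p=S\circ x$ and
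$K=\conv p(\RR)$, we have $\Gamma(s)\subset N_K(p(s))$ for every $s$. By
\eqref{e:vortex}, there are two cases.

Suppose that $\tau_z$ takes both signs on $G_0$ for every $z\in\inte D$.
Take $\rho$ from Proposition~\ref{p:rho}\ref{B} and define $p$ and $S$ by
\eqref{e:p}. As in the previous proof, $\Gamma(s)\subset N_K(p(s))$. Since
$\int_0^\ell\scal{t}{p}=\int_0^\ell\rho\scal{\gamma}{\ii x}=0$, the
formula $\phi(x(s))=\int_0^s\scal{t}{p}$ defines a function on $\bdry D$.
Integration by parts gives
\begin{align*}
\phi(x(a))-\phi(x(b))-\scal{x(a)-x(b)}{p(b)}&=H^0_{a,b}(\rho)
\geq\beta(b-a)^2,\\
\phi(x(b))-\phi(x(a))-\scal{x(b)-x(a)}{p(a)}&=H^1_{a,b}(\rho)
\geq\beta(b-a)^2.
\end{align*}
After multiplying $\rho$ by a small positive constant, we obtain
\eqref{e:B}.

Otherwise, $\tau_z=0$ on $G_0$ for some $z\in\inte D$, and then
$\Gamma(s)=\RR_+(x(s)-z)$ for every $s$. On $\bdry D$, set
$\phi(w)=\|w-z\|$ and $Sw=(w-z)/\|w-z\|$. Then $K$ is the unit disk and
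$\Gamma(s)=N_K(p(s))$. The left-hand side of \eqref{e:B} equals
$\|a-z\|\,\|Sa-Sb\|^2/2$. Since $D$ is convex and $z\in\inte D$, $S$ is
bi-Lipschitzian on $\bdry D$. So \eqref{e:B} holds again after scaling.

In both cases, extend $\phi$ by Lemma~\ref{l:ext}\ref{l:extii} and set
$S=\nabla\phi$. Scaling once more, we may assume that $S$ is nonexpansive,
say $S=\prox_f$. As before, $S(D)\subset K$ and $F=S\circ Q$ satisfies
\eqref{e:normal}. Adding $Qy-Fy\in\partial f(Fy)$, we get
$y-Fy\in\partial(f+\iota_K)(Fy)$, where $\iota_K$ is the indicator
function of $K$. Hence $F=\prox_{f+\iota_K}$.
\end{proof}

\begin{remark}
Let $\phi$ be the function just constructed and set
$d_\phi(y,w)=\phi(y)-\phi(w)-\scal{y-w}{\nabla\phi(w)}$. For $w\in D$,
\eqref{e:normal} gives
\[
d_\phi(y,w)-d_\phi(y,Qy)-d_\phi(Qy,w)=\scal{y-Qy}{Fy-Fw}\geq0.
\]
So $Qy$ is the unique minimizer of $d_\phi(y,\cdot)$ over $D$. Every
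planar clipper with convex line-free fibers and no vortex is thus a right
Bregman projection.
\end{remark}

\begin{remark}
Proposition~\ref{p:rho} shows that $\rho$ can be sought as a solution to a
strictly feasible system of linear inequalities. It gives neither a closed
form for $S$ nor an explicit lower bound on $\mu$. We also do not
characterize variational proxifiability beyond Example~\ref{ex:line} and
Theorem~\ref{t:2}.
\end{remark}

\section{Examples and application}
\label{sec:5}

\subsection{A device with no proximal model}

\begin{proposition}
\label{p:twist}
Let $Q$ be the limiter of Example~\ref{ex:1}. Then
$(\cos\alpha)e^{\ii\alpha}Q$ is firmly nonexpansive. However, every Wiener
system $\prox_f\circ L$ which is constant on the fibers of $Q$ is
constant.
\end{proposition}
\begin{proof}
Let $D$ be the unit disk, $S=(\cos\alpha)e^{\ii\alpha}\Id$, and $K=S(D)$.
Then \eqref{e:A} holds with $\mu=0$, and \eqref{e:normal} holds because
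$y-Qy\in\RR_+e^{\ii\alpha}Qy$. So \eqref{e:final} proves the first
assertion. In particular, $Q$ is a clipper. For the second assertion, by
\eqref{e:T}, it is enough to consider a proximity operator $F\in\FF(Q)$.
Since $\tau_0=\sin\alpha>0$, \eqref{e:torque} shows that $F$ is constant
on $\bdry D$. It is then constant outside $D$, and also on $D$ by
convexity of its fibers.
\end{proof}

This answers the last question of Problem~\ref{prob:1} in the negative.

\subsection{Sharpness of Theorem~\ref{t:1}}

\begin{example}
The condition on lines cannot be dropped. Set
$Q(\xi,\eta)=(c,\proj_{[-c,c]}\eta)$, where $c=\proj_{[0,1]}\xi$. This is
a clipper onto a triangle and its fibers are products of intervals. The
fiber of $(0,0)$ is a half-plane, so $Q$ is not uniformly proxifiable.
\end{example}

\begin{example}
\label{ex:cube}
The dimension cannot be increased. Let $D=[0,1]^3$, let $(e_j)$ be the
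canonical basis of $\RR^3$ with indices modulo $3$, let $P$ be the linear
operator such that $Pe_j=e_{j+1}$, and set $R=\Id+2P\circ(\Id-\proj_D)$.
Given $v$ and $v'$, we have $Rv-Rv'=(\Id+2P\Sigma)(v-v')$ for some
diagonal matrix $\Sigma$ with entries in $[0,1]$. These matrices form a
compact set and $\det(\Id+2P\Sigma)=1+8\det\Sigma\geq1$. So $R$ is
bi-Lipschitzian, and it is onto by invariance of domain. Hence
$Q=\proj_D\circ R^{-1}$ is a clipper. Its fibers $w+(\Id+2P)(N_Dw)$ are
convex and contain no line.

Now set $u=e_1+e_2+e_3$. Then $R(e_j-e_{j+2})=e_{j+1}-u$, so
$Q(e_{j+1}-u)=e_j=Qe_j$. Therefore, for every $F\in\FF(Q)$,
\[
\sum_{j=1}^3\|Fe_{j+1}-Fe_j\|^2\leq
\sum_{j=1}^3\scal{u}{Fe_{j+1}-Fe_j}=0.
\]
Thus $Fe_1=Fe_2$, and $Q$ is not uniformly proxifiable. Products with
$\proj_{[0,1]}$ give such clippers in every finite dimension $N\geq3$.
Cyclic matrices such as $\Id+2P$ are known to produce spiraling paths in
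the oblique reflection problem \cite{Bern91}, which suggested this
example.
\end{example}

\subsection{Recovery from clipped complex samples}

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\HH$.
For every $k$ in a finite set $I$, let $L_k\colon\HH\to\CC$ be a nonzero
bounded real-linear operator, let $Q_k$ be a planar clipper with convex
line-free fibers, and let $q_k\in\ran Q_k$. Take $S_k$ as in
Theorem~\ref{t:1}\ref{t:1iii}, with a common $\mu>0$, and set
$F_k=S_k\circ Q_k$ and $p_k=S_kq_k$. If the equations $Q_k(L_kx)=q_k$ have
a common solution in $C$, then these solutions are exactly those of
\eqref{e:vi} \cite[Section~4]{CW22}. Since the relabelings are
bi-Lipschitzian, we also obtain a bound on the original readings in the
presence of noise.

\begin{proposition}
Suppose that $q_k=Q_k(L_k\overline x+w_k)$ for every $k\in I$, where
$\overline x\in C$ and $w_k\in\CC$. Then every solution $x$ to
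\eqref{e:vi} satisfies
\[
\sum_{k\in I}\omega_k\|Q_k(L_kx)-q_k\|^2\leq
\frac{1}{\mu^2}\sum_{k\in I}\omega_k\|w_k\|^2.
\]
\end{proposition}
\begin{proof}
Set $r_k=F_k(L_kx)-p_k$. By firm nonexpansiveness,
$\|r_k\|^2\leq\scal{L_k(x-\overline x)-w_k}{r_k}$. Using \eqref{e:vi} with
$y=\overline x$, we get
$\sum_k\omega_k\|r_k\|^2\leq-\sum_k\omega_k\scal{w_k}{r_k}$. The
Cauchy--Schwarz inequality then gives
$\sum_k\omega_k\|r_k\|^2\leq\sum_k\omega_k\|w_k\|^2$. Finally,
\eqref{e:A} gives $\|r_k\|\geq\mu\|Q_k(L_kx)-q_k\|$.
\end{proof}

\end{document}
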